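\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\HH}{\mathbb{H}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Stable Circling and Spiraling Motions of Identical Agents\\ under Beacon-referenced Cyclic Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under beacon-referenced constant bearing pursuit, a cycle of $n$ identical agents can circle the beacon with even or uneven spacing, or spiral away from it. Galloway and Dey gave necessary conditions for stability of the evenly spaced circling equilibria. In this work we treat all three motions. For even spacing and every $n$, we obtain a closed-form necessary and sufficient condition for exponential stability. We then show that every unevenly spaced equilibrium is unstable once $n$ exceeds a threshold. The threshold is not explicit, but it depends only on an upper bound $\lambda_0<1$ for the weight given to the beacon. Above it, the exponentially stable equilibria are therefore completely classified. Finally, we show that three explicit inequalities decide, apart from cases of equality, whether the outward spirals attract nearby motions in pure shape.
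\end{abstract}

\section{Introduction}

A group of vehicles can organize itself even though each member reacts to only one neighbor, and cyclic pursuit is the standard example. Unicycles in cyclic pursuit form generalized regular polygons \citep{MBF}. With the constant bearing (CB) law of \citet{WJK}, the same architecture produces circling, spiraling and rectilinear motions \citep{GJK}. To fix the center and radius of the circle, as station keeping requires, \citet{GD15} added a steering term referenced to a stationary beacon. They also found exact stability conditions for two agents.

For $n$ identical agents, \citet[Section~5]{GD17} derived $3n$ Routh-type inequalities as necessary conditions for stability of an evenly spaced circling equilibrium, sharpening their earlier conditions \citep{GD16}. That theorem does not describe the set of stabilizing parameters in closed form. Nor does it apply to the unevenly spaced equilibria, which can be far more numerous. When an evenly spaced equilibrium ceases to exist, it is replaced by outward spirals on an invariant ``pure shape'' manifold, and the attractivity of this manifold was posed there as an open question.

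Uneven circular formations have recently been classified by \citet{YYH} for a different, beacon-free law with a specific gain. Their characteristic polynomial, like ours, is a difference of two products. Their argument uses the fact that its roots can meet the imaginary axis at only three known points, a property which the present system lacks.

The main contribution of this work consists of three results, all under the assumptions of the stability theorem of \citet{GD17}.
\begin{itemize}
\item For every $n\ge2$, an evenly spaced equilibrium is exponentially stable if and only if two sign conditions hold and one explicit interval contains none of the numbers $\cot(k\pi/n)$, $1\le k\le n/2$ (Theorem~\ref{thm:even}).
\item If the beacon weight is at most $\lambda_0<1$ and $n\ge n_0(\lambda_0)$, every other equilibrium is unstable, whatever the gain and bearing angles (Theorem~\ref{thm:uneven}). The proof gives no numerical value for $n_0$.
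\item For every $n\ge2$, three inequalities decide the local attractivity of the outward spirals, except in cases of equality (Theorem~\ref{thm:spiral}).
\end{itemize}
The first proof combines the Fourier decomposition of \citet{GD17} with the classical method of tracking roots across the imaginary axis \citep[see][]{GP}. The second uses normal families to locate the zeros of a sum of high powers, an idea found in \citet{Sokal}. Here the bases of the powers vary with $n$ and may degenerate, so several scales must be compared. The third rests on a rescaling of time by the size of the formation, as in \citet{GJK}, which in our setting applies only asymptotically.

Sections~\ref{sec:model}--\ref{sec:eq} recall the model, the feedback law and its equilibria. Section~\ref{sec:stab} treats the stability of circling, and Section~\ref{sec:shape} the attractivity of the pure shape manifolds.

\section{Problem Formulation}\label{sec:model}

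\subsection{Generative Model: Particles in the Complex Plane}

We place the beacon at the origin of $\mathbb C$ and write $\jj=\sqrt{-1}$. Agent $i$ has position $z_i=\rho_{ib}e^{\jj\phi_i}$, heading $h_i$ and steering control $u_i$. At unit speed,
\begin{equation}\label{eq:model}
\dot z_i=e^{\jj h_i},\qquad \dot h_i=u_i,\qquad i=1,\dots,n.
\end{equation}

\subsection{Attention Graph and Shape Space}

Agent $i$ observes the beacon and agent $i+1$, with indices taken modulo $n\ge2$. We work on the set where $z_i\neq0$ and $z_{i+1}\ne z_i$ for all $i$. With $\beta_i\triangleq\arg(z_{i+1}-z_i)$, the bearings to the neighbor and to the beacon are
\[
\kappa_i=\beta_i-h_i,\qquad \kappa_{ib}=\phi_i+\pi-h_i .
\]
The \emph{shape space}, of dimension $3n-1$, is the quotient of the state space by rotations about the beacon. Equilibria and their stability always refer to this space.

\section{The beacon-referenced feedback law}

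We adopt the four assumptions of \citet{GD17}:

(\textbf{A1}) all speeds equal $1$;

(\textbf{A2}) all gains equal $\mu>0$;

(\textbf{A3}) all desired bearings to the beacon equal $\alpha_0$;

(\textbf{A4}) all desired bearings to the neighbor equal $\alpha$.

\noindent Let $\lambda\in(0,1)$ be the beacon weight and $\ell\triangleq1-\lambda$. The law is then
\begin{equation}\label{eq:law}
u_i=\mu\lambda\sin(\kappa_{ib}-\alpha_0)+\mu\ell\sin(\kappa_i-\alpha)+\ell\dot\beta_i ,
\end{equation}
where $\dot\beta_i$ is a function of the state by \eqref{eq:model}.

\section{Relative equilibria: Even and uneven spacing}\label{sec:eq}

At every equilibrium, the agents travel in a common direction on one circle centered at the beacon \citep[Section~4]{GD17}. Reflection reverses the direction and replaces $(\alpha,\alpha_0)$ by $(-\alpha,-\alpha_0)$, so we consider only counter-clockwise motion. Then $\kappa_{ib}=\pi/2$, $\kappa_i\in(0,\pi)$ and $\phi_{i+1}-\phi_i=2\kappa_i$ modulo $2\pi$. Thus $\sum\kappa_i=m\pi$ for an integer $1\le m\le n-1$. On a circle of radius $\bar\rho$ we have $u_i=\dot\beta_i=1/\bar\rho$, so \eqref{eq:law} gives
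\begin{equation}\label{eq:a}
\frac1{\mu\bar\rho}=a\triangleq\cos\alpha_0+\frac{\ell}{\lambda}\sin(\kappa_i-\alpha)>0,\qquad i=1,\dots,n .
\end{equation}
There are consequently two possibilities. The equilibrium is \emph{evenly spaced} if $\kappa_i=m\pi/n$ for all $i$. Otherwise it is \emph{unevenly spaced}: the $\kappa_i$ take exactly two values, at which $\cos(\kappa_i-\alpha)$ takes opposite nonzero values.

\begin{rem}
Uneven spacing is common. Take $\alpha=0$ and $\cos\alpha_0\ge0$, and split the agents in any way into two nonempty classes whose sizes differ by $k\ge3$. Assigning $\kappa_i=\pi/k$ to one class and $\kappa_i=\pi-\pi/k$ to the other gives an equilibrium.
\end{rem}

\section{Local Stability Analysis}\label{sec:stab}

Fix an equilibrium and define
\[
p\triangleq\frac{\lambda\sin\alpha_0}{a},\qquad q_i\triangleq\frac{\ell\cos(\kappa_i-\alpha)}{a},\qquad c_i\triangleq\cot\kappa_i .
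\]
Let $x_i,y_i,\eta_i$ be the perturbations of $\log\rho_{ib},\phi_i,h_i$. Since $z_{i+1}/(z_{i+1}-z_i)=(1-\jj c_i)/2$, the first-order perturbation of $\beta_i$ is
\begin{equation}\label{eq:dbeta}
\delta\beta_i=y_i+\tfrac12\big[(y_{i+1}-y_i)-c_i(x_{i+1}-x_i)\big].
\end{equation}
Using primes for derivatives with respect to $t/\bar\rho$, the linearized dynamics are
\[
x_i'=y_i-\eta_i,\qquad y_i'=-x_i,\qquad
\eta_i'=p(y_i-\eta_i)+q_i(\delta\beta_i-\eta_i)+\ell\,\delta\beta_i' .
\]
We substitute $x_i=-y_i'$ and $\eta_i=y_i+y_i''$, and write $s$ for differentiation. This yields $D_i(s)y_i=N_i(s)y_{i+1}$, where
\begin{equation}\label{eq:QND}
Q_i=s^2+(p+q_i)s+\lambda,\qquad N_i=\tfrac12(\ell s+q_i)(1+c_is),\qquad D_i=sQ_i+N_i .
\end{equation}

\begin{prop}\label{prop:chi}
The eigenvalues of the linearized shape dynamics are $\mu a$ times the roots of $\chi(s)/s$, where $\chi\triangleq\prod_iD_i-\prod_iN_i$.
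\end{prop}
\begin{proof}
Each $D_i$ is a monic cubic and $\deg N_i\le2$. In the coordinates $(y_i,y_i',y_i'')$, the characteristic polynomial is therefore the determinant of the cyclic system $D_iy_i-N_iy_{i+1}=0$, which is $\chi$. A rigid rotation is a null vector of the linearization, and passing to the quotient removes one factor $s$.
\end{proof}

We call a polynomial \emph{Hurwitz} if all its roots have negative real part. By the linearization principle \citep[Chapter~4]{Khalil}, the equilibrium is exponentially stable if and only if $\chi/s$ is Hurwitz. It is unstable if $\chi$ has a root in $\HH\triangleq\{\Re s>0\}$.

\subsection{Evenly spaced equilibria}

Here we drop the index $i$, so that $c=\cot(m\pi/n)$, and we put
\[
b\triangleq p+q,\qquad B\triangleq b+\ell c,\qquad C\triangleq1+qc .
\]
Let $\theta_k\triangleq(1-e^{2\pi\jj k/n})/2$, which satisfies $1/\theta_k=1+\jj\cot(k\pi/n)$ for $1\le k\le n-1$. Factoring $D^n-N^n$ gives
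\begin{equation}\label{eq:factor}
\frac{\chi(s)}s=Q(s)\prod_{k=1}^{n-1}\theta_kP_{\cot(k\pi/n)}(s),\qquad P_t\triangleq F+\jj tG,
\end{equation}
where $F=s^3+Bs^2+Cs+q$ and $G=s(s^2+bs+\lambda)$. The roots of $P_{-t}$ are conjugate to those of $P_t$, so it suffices to consider $t\ge0$.

Suppose $bq\ne0$. Then $P_t(0)\ne0$. For real $\omega\neq0$ and $w=\omega^2$, the equation $P_t(\jj\omega)=0$ is equivalent to
\begin{equation}\label{eq:cross}
bt\omega=C-w,\qquad t\omega(\lambda-w)=q-Bw .
\end{equation}
Eliminating $t\omega$ leads to the quadratic
\[
E(w)\triangleq(C-w)(\lambda-w)+b(Bw-q),\qquad\text{for which}\quad \Re\big[F(\jj\omega)\overline{G(\jj\omega)}\big]=wE(w).
\]
Hence the values $t\ge0$ at which $P_t$ has an imaginary root form the set
\[
\mathcal T\triangleq\Big\{\frac{|C-w|}{|b|\sqrt w}\;:\;w>0,\ E(w)=0\Big\},
\]
which has at most two elements. For $b,q>0$, let $J$ be the smallest interval in $[0,\infty]$, possibly empty, that contains
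\begin{itemize}
\item the points of $\mathcal T$;
\item the point $0$, if $B\le0$ or $BC\le q$;
\item the point $\infty$, if $E(w)<0$ for all small $w>0$.
\end{itemize}

\begin{thm}\label{thm:even}
Consider $n\ge2$ agents under (A1)--(A4). An evenly spaced counter-clockwise equilibrium is exponentially stable if and only if
\begin{equation}\label{eq:test}
b>0,\qquad q>0,\qquad \cot(k\pi/n)\notin J\quad\text{for all integers }1\le k\le n/2 .
\end{equation}
If \eqref{eq:test} fails, while $bq\ne0$ and none of these cotangents lies in $\mathcal T$, the equilibrium is unstable.
\end{thm}

\begin{proof}
By \eqref{eq:factor}, exponential stability requires $b>0$ and $q\ne0$, which we assume.

\emph{The case $q<0$.} Here $P_0=F$ has a positive root, which settles even $n$. For odd $n$, one of the cotangents is $t_*=\tan(\pi/2n)$. Suppose that $P_{t_*}$ is Hurwitz. Then $C/q=\Re\big(P_{t_*}'(0)/P_{t_*}(0)\big)>0$, so $C<0$. It follows that $c>0$, $B>0$ and
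\[
|q|>1/c\ge\tan(\pi/n)>t_* .
\]
By continuity of the roots, \eqref{eq:cross} holds for some $t\in[0,t_*]$. Its first equation gives $t\omega<0$, and the second then reads $t|\omega|(\lambda-w)=|q|+Bw$. Thus $w<\lambda<1$ and $t>|q|>t_*$, a contradiction.

\emph{The case $q>0$.} Let $K$ be the set of $t\ge0$ for which $P_t$ is not Hurwitz. We show that $K=J\cap[0,\infty)$. Clearly $\mathcal T\subset K$, and the number of roots in $\HH$ is constant on each component of $[0,\infty)\setminus\mathcal T$. By the Routh criterion, $0\in K$ exactly when $B\le0$ or $BC\le q$.

As $t\to\infty$, two roots of $P_t$ approach those of the Hurwitz polynomial $Q$. The third root $x+\jj\omega$ tends to $0$ and solves $G/F=\jj/t$, so $\omega\sim q/(\lambda t)$. Near $0$, the function $\Re(G/F)$ increases strictly with $\Re s$, because $(G/F)'(0)=\lambda/q>0$. It vanishes at $x+\jj\omega$ and has the sign of $E(\omega^2)$ at $\jj\omega$. Therefore $x$ and $E(\omega^2)$ have opposite signs, and large $t$ lie in $K$ exactly when $E(w)<0$ for small $w>0$.

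It follows that a component of $[0,\infty)\setminus\mathcal T$ contained in $K$ has both endpoints in $J$. Hence $K\subset J$.

Conversely, suppose that $t\in J\setminus K$ is finite. Its component is disjoint from $K$. By the definition of $J$, this component can neither contain $0$ nor be unbounded, so it is an interval $(T_1,T_2)$ with $\mathcal T=\{T_1,T_2\}$. Then $E$ has two simple positive roots. In particular $E(0)>0$, so $P_t$ is Hurwitz on both sides of $T_2$.

At $t=T_2$ there is exactly one imaginary root $\jj\omega$, by \eqref{eq:cross}. It solves $\Phi(s)=-\jj t$, where $\Phi=F/G$. As $\omega^2$ is a simple root of $E$,
\[
-\Im\Phi'(\jj\omega)=\frac{d}{d\omega}\,\frac{\omega^2E(\omega^2)}{|G(\jj\omega)|^2}\ne0 .
\]
The root is therefore simple, and $\Re(ds/dt)=-\Im\Phi'/|\Phi'|^2\ne0$. It lies in $\HH$ on one side of $T_2$, which is a contradiction. This proves the equivalence.

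Under the provisos of the last assertion, $\chi/s$ has no root on the imaginary axis. If it is not Hurwitz, it has a root in $\HH$.
\end{proof}

\begin{rem}
Up to scaling, the cubics in \eqref{eq:factor} are those of \citet{GD17}, who noted that their three inequalities characterize when each cubic is Hurwitz. (For $k=0$ their third inequality reads $0>0$ and must be omitted.) Theorem~\ref{thm:even} solves these inequalities for all modes at once. Its last condition says that the interval $(n/\pi)\operatorname{arccot}J$ contains no positive integer, so the work needed does not grow with $n$.
\end{rem}

\begin{rem}
For $n=2$, \eqref{eq:test} reduces to $p>0$ and $q>0$, in agreement with \citet{GD15}. Their five-robot experiment, after reflection, has $\lambda=1/2$, $\alpha=\pi/4$, $\alpha_0=\pi/6$ and $m=1$. There $b\approx1.05$, $q\approx0.70$, $B\approx1.74$, $C\approx1.96$ and $E(w)\approx w^2-0.64w+0.25$. Thus $J$ is empty, and the observed formation is exponentially stable.
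\end{rem}

\subsection{Unevenly spaced equilibria}

At an unevenly spaced equilibrium the agents form two classes. Class $+$ has $M\ge1$ agents with $(q_i,c_i)=(q,c_+)$, and class $-$ has $r=n-M\ge1$ agents with $(q_i,c_i)=(-q,c_-)$, where now $q>0$. Labeling the polynomials \eqref{eq:QND} accordingly, we have
\[
\chi=D_+^MD_-^r-N_+^MN_-^r .
\]
We also define
\[
H_\pm\triangleq\frac{sQ_\pm}{N_\pm},\qquad L\triangleq\frac{N_+^MN_-^r}{D_+^MD_-^r}=(1+H_+)^{-M}(1+H_-)^{-r}.
\]
Note that $q/\ell$ is a root of $N_-$. Since $D_-(0)<0$, the cubic $D_-$ has a smallest positive root $s_0$.

\begin{thm}\label{thm:uneven}
For every $\lambda_0\in(0,1)$ there is an integer $n_0$ with the following property. Under (A1)--(A4), if $n\ge n_0$ and $\lambda\le\lambda_0$, then for all $\mu$, $\alpha$ and $\alpha_0$, every unevenly spaced equilibrium has an eigenvalue with positive real part.
\end{thm}

We argue by contradiction, and prepare the proof with three lemmas. In all of them we consider a sequence of unevenly spaced equilibria with $n\to\infty$ and $\lambda\le\lambda_0$, \emph{for which $\chi$ has no root in $\HH$}. All parameters may vary along the sequence, and we pass to subsequences freely. For each term, $\chi>0$ on $(0,\infty)$, the polynomials $D_+D_-$ and $N_+N_-$ have no common root in $\HH$, and $L$ omits the value $1$ on $\HH$.

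\begin{lem}\label{lem:real}
(a) If $r<M$, then $r$ is even. (b) If $r$ is even, then $N_+(s_0)<0$, and in particular $c_+<0$. (c) If $Q_+$ has a positive root, then $c_+<0$.
\end{lem}
\begin{proof}
Since $\chi(0)=0$, we have $0\le\chi'(0)=\lambda(q/2)^{n-1}(-1)^r(M-r)$, which gives (a). Statement (b) follows from $0<\chi(s_0)=-N_+(s_0)^MN_-(s_0)^r$.

For (c), we may assume by (b) that $r$ is odd. If $Q_+(y)=0$ with $y>0$, then
\[
0<\chi(y)=N_+(y)^M\big(D_-(y)^r-N_-(y)^r\big),\qquad D_-(y)-N_-(y)=-2qy^2<0 .
\]
Hence $N_+(y)<0$, which forces $c_+<0$.
\end{proof}

By (a), $r\ge2$ as soon as $n\ge3$. For positive sequences we write $A\ll A'$ if $A/A'\to0$, $A\lesssim A'$ if $A/A'$ is bounded, and $A\asymp A'$ if $A\lesssim A'\lesssim A$. The bound on $\lambda$ gives $\ell\asymp1$. A \emph{scale} is a positive sequence $R$, and at that scale we use the variable $\zeta=s/R$.

\begin{lem}\label{lem:normal}
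Let $R$ be a sequence of positive roots of $D_+D_-$.

(a) $L(R\zeta)$ cannot tend to $0$ throughout a nondegenerate interval of positive $\zeta$.

(b) Assume that $D_-(R)=0$ or that $M\ge2$, and let $z\asymp R$ be a sequence of positive roots of $N_+N_-$. Then $z/R\not\to1$. Moreover, along a subsequence, $L(R\zeta)$ converges on $\HH$ to a nonconstant meromorphic function, and the order of the pole of $L$ at $R$ stays bounded.
\end{lem}
\begin{proof}
The polynomial $D_+D_-N_+N_-$ has at most ten distinct roots. We may assume that, divided by $R$, they converge in the Riemann sphere. Let $Z$ be the set of finite limits.

The function $\Lambda(\zeta)\triangleq1/(L(R\zeta)-1)$ is holomorphic on $\HH$. It equals $0$ at the poles of $L(R\zeta)$ and $-1$ at its zeros, so it eventually omits both values on each compact subset of the connected set $\HH\setminus Z$. By Montel's theorem, a subsequence converges there locally uniformly, either to a holomorphic function $\Lambda_\infty$ or to $\infty$. In the first case the maximum principle extends the convergence to all of $\HH$, and $\Lambda_\infty(1)=0$. If (a) failed, we would be in the first case with $\Lambda_\infty\equiv-1$, which is impossible.

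For (b), we first exclude the limit $\infty$. In that case, eventually $|\Lambda|>2$ on a small circle about $1$. Let $U$ be the component of $\{|\Lambda|<2\}$ containing $1$. It lies inside the circle, and it is simply connected by the maximum principle. The map $\Lambda$ from $U$ to the disc of radius $2$ is proper, of some degree $\nu$. By the Riemann--Hurwitz formula it has $\nu-1$ critical points, counted with multiplicity.

If $0$ and $-1$ together have $k$ distinct preimages in $U$, then $2\nu-k\le\nu-1$, so $k>\nu$. When $M\ge2$, all these preimages are multiple, so $k\le\nu$. When $M=1$, we have $D_-(R)=0$ and $\nu\ge r=n-1$, whereas $k\le10$. Both cases are contradictory for large $n$.

Thus $\Lambda\to\Lambda_\infty$ on $\HH$. We may assume that $z/R\to\zeta_1\in(0,\infty)$. Then $\Lambda_\infty(\zeta_1)=-1$ and $\Lambda_\infty(1)=0$, so $\zeta_1\neq1$ and $\Lambda_\infty$ is nonconstant. By Rouch\'e's theorem, the order of the zero of $\Lambda$ at $1$ stays bounded.
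\end{proof}

We next describe $H_\pm$ at a given scale $R$. Normalizing each linear factor and passing to a subsequence, we can write
\begin{equation}\label{eq:profile}
H_\pm(R\zeta)=\tau_\pm\,g_\pm(\zeta)\,(1+o(1)),
\end{equation}
locally uniformly off a finite set. Here $\tau_\pm$ is a positive sequence with a limit in $[0,\infty]$, and $g_\pm$ is a fixed nonzero rational function. Each root of $sQ_\pm$ or $N_\pm$ that is $O(R)$ contributes a linear factor to the numerator or denominator of $g_\pm$, before cancellation. Roots of modulus $\gg R$ contribute constants.

We call a class \emph{visible} at scale $R$ if its $\tau$ does not tend to $0$. The \emph{majority} is class $-$ if $r\ge M$, and class $+$ otherwise; we may assume that it is the same for all terms. Finally, let $\Omega\triangleq1+|p|+q$, and call a scale \emph{outer} if $R\ll q$ or $R\gtrsim\Omega$.

\begin{lem}\label{lem:outer}
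(a) If $R$ is an outer scale consisting of roots of $D_+D_-$, then the majority is not visible at $R$.

(b) Every sequence $R$ of positive roots of the majority's polynomial $D$ satisfies $q\ll R\ll\Omega$.
\end{lem}
\begin{proof}
We claim that a class visible at an outer scale has $g(\infty)=\infty$. If $R\gtrsim\Omega$, all three roots of $sQ$ are $O(R)$ while $\deg N\le2$, so the claim holds. If $R\ll q$, the factor $\ell s\pm q$ contributes a constant, so the claim holds whenever $Q$ has a root that is $O(R)$. If $Q$ has no such root, then $Q(R\zeta)=\lambda(1+o(1))$ and $H(R\zeta)=O(R/q)$ off a finite set, so the class is not visible.

Suppose now that the majority is visible. On a suitable interval of large $\zeta$, we eventually have $|1+H|\ge4$ for the majority. For the other class we have $|1+H|\ge1/2$, whether or not it is visible. On this interval $|L(R\zeta)|\le2^{-n/2}$, contrary to Lemma~\ref{lem:normal}(a). This proves (a).

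If (b) fails, then along a subsequence either $R\asymp q$ or $R$ is outer. The first alternative contradicts Lemma~\ref{lem:normal}(b) with $z=q/\ell$, because the pole at $R$ has order at least $n/2$. In the second, part (a) shows that the majority's $H(R\zeta)$ tends to $0$ on every small circle about $1$. But $H(R)=-1$, so by the maximum principle $H(R\zeta)$ eventually has a pole inside each such circle. These poles are real roots of $N$, and we obtain roots $z$ with $z/R\to1$. This also contradicts Lemma~\ref{lem:normal}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uneven}]
If the theorem is false, there is a sequence as above. We show that no location of $s_0$ is possible.

\emph{Step 1: no subsequence satisfies $q\ll s_0\ll\Omega$.} Suppose that one does. Then $q/\ell<s_0$, so $D_-(q/\ell)<0$ and hence $Q_-(q/\ell)<0$. Since $q/\ell\ge q$, this implies $p<0$ and $\lambda<|p|q/\ell$. Consequently $|Q_-(s_0)|\lesssim\Omega s_0$. The equation $D_-(s_0)=0$ gives
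\[
1+c_-s_0=-\frac2\ell\,Q_-(s_0)\,(1+o(1)).
\]
The left side is bounded away from $0$, since otherwise the root $z=-1/c_-$ of $N_-$ would violate Lemma~\ref{lem:normal}(b). Hence $\Omega s_0\gtrsim1$ and $c_-=O(\Omega)$. As $q\ll s_0\ll\Omega$, we conclude that $\Omega\to\infty$ and $p/\Omega\to-1$.

Now $Q_+(\Omega/2)=-\tfrac14\Omega^2(1+o(1))<0$, so $c_+<0$ by Lemma~\ref{lem:real}(c). Then $N_+(\Omega/2)\le\Omega$, and therefore $D_+(\Omega/2)<0$. Thus $D_+$ has a root $s_1>\Omega/2$.

If the majority is class $+$, this contradicts Lemma~\ref{lem:outer}(b). If it is class $-$, then at the outer scale $s_1$ we have
\[
\tau_-\asymp\frac{s_1^2}{1+|c_-|s_1}\gtrsim1,
\]
which contradicts Lemma~\ref{lem:outer}(a).

\emph{Step 2: $r<M$, class $+$ is visible at scale $s_0$, and $s_0\asymp q$.} Step~1 and Lemma~\ref{lem:outer}(b) show that class $-$ is not the majority. So $r<M$, and Lemma~\ref{lem:real}(a),(b) give $N_+<0$ on $[s_0,\infty)$.

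By Step~1 we may assume that $s_0\lesssim q$ or $s_0\gtrsim\Omega$. The polynomial $D_+$ is positive at $0$ and near $+\infty$. By Lemma~\ref{lem:outer}(b), any positive roots it has satisfy $q\ll R\ll\Omega$. Hence, for each fixed $\zeta>1$, eventually $D_+(s_0\zeta)>0$ and
\[
H_+(s_0\zeta)=\frac{D_+(s_0\zeta)}{N_+(s_0\zeta)}-1<-1 .
\]
Thus class $+$ is visible at scale $s_0$. By Lemma~\ref{lem:outer}(a), no subsequence of $s_0$ is outer, so $s_0\asymp q$.

\emph{Step 3: the contradiction.} Apply Lemma~\ref{lem:normal}(b) with $R=s_0$ and $z=q/\ell$. Along a subsequence, $r$ is bounded and the logarithmic derivative of $L(s_0\zeta)$ is locally bounded on $\HH\setminus Z$. So is that of $1+H_-(s_0\zeta)$, being a sum of at most five terms $\pm1/(\zeta-\zeta_k)$. Since $M\to\infty$, it follows that
\[
\frac d{d\zeta}\log\big(1+H_+(s_0\zeta)\big)\to0\qquad\text{on }\HH\setminus Z .
\]
If $g_+$ were nonconstant, \eqref{eq:profile} would make this limit equal to $g_+'/(g_++\lim\tau_+^{-1})\not\equiv0$. So $g_+$ is constant.

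The roots $-q/\ell$ and $1/|c_+|$ of $N_+$ are both $O(s_0)$, and the first has modulus comparable to $s_0$. Complete cancellation in $g_+$ therefore requires that $1/|c_+|\ll s_0$, that one root $y_1$ of $Q_+$ be asymptotic to $-q/\ell$, and that the other satisfy $|y_2|\gg s_0$. Then $Q_+(s)=\lambda(1-s/y_1)(1-s/y_2)$ is bounded at $s=s_0\zeta$ for fixed $\zeta>0$, and
\[
H_+(s)=\frac{2s}{\ell s+q}\cdot\frac{Q_+(s)}{1+c_+s}\to0 .
\]
This contradicts the visibility established in Step~2.
\end{proof}

\begin{cor}
Under (A1)--(A4), let $\lambda\le\lambda_0<1$ and $n\ge n_0(\lambda_0)$. A counter-clockwise equilibrium is exponentially stable if and only if it is evenly spaced and satisfies \eqref{eq:test}. Counting both directions, at most $2(n-1)$ equilibria are Lyapunov stable.
\end{cor}
\begin{proof}
Combine Theorems~\ref{thm:even} and~\ref{thm:uneven}. Each $m$ gives at most one evenly spaced equilibrium in each direction.
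\end{proof}

\section{Attractivity of the pure shape manifolds}\label{sec:shape}

\subsection{Reduced dynamics}

For $1\le m\le n-1$, the pure shape manifold $\mathcal M_m$ of \citet{GD17} is defined by $z_{i+1}=e^{2\pi\jj m/n}z_i$ and $h_{i+1}=h_i+2\pi m/n$. It is invariant by symmetry. Let $\alpha^*=m\pi/n-\alpha$, $c=\cot(m\pi/n)$ and $a=\cos\alpha_0+(\ell/\lambda)\sin\alpha^*$, where $a$ may now have either sign. We rewrite \eqref{eq:law} as
\[
u_i=\mu\Im\big(V_ie^{-\jj h_i}\big)+\ell\dot\beta_i,\qquad V_i\triangleq-\lambda e^{\jj(\phi_i-\alpha_0)}+\ell e^{\jj(\beta_i-\alpha)} .
\]
On $\mathcal M_m$ we have $\beta_i=\phi_i+\pi/2+m\pi/n$, so
\[
V_ie^{-\jj\phi_i}=v\triangleq-\lambda e^{-\jj\alpha_0}+\jj\ell e^{\jj\alpha^*},\qquad \Re v=-\lambda a .
\]
With $\rho=\rho_{1b}$ and $\psi=h_1-\phi_1$, the dynamics on $\mathcal M_m$ are
\begin{equation}\label{eq:reduced}
\dot\rho=\cos\psi,\qquad \dot\psi=\mu\Im\big(ve^{-\jj\psi}\big)-\frac\lambda\rho\sin\psi .
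\end{equation}

\begin{prop}
If $a>0$ and \eqref{eq:test} holds, then the basin of attraction of the evenly spaced equilibrium is an open subset of the shape space containing the half $\{\sin\psi>0\}$ of $\mathcal M_m$.
\end{prop}
\begin{proof}
Here $\Im v=ab>0$. Along \eqref{eq:reduced}, the function $S=\rho^\lambda e^{-\mu\lambda a\rho}\sin\psi$ satisfies $\dot S=\mu ab\,\rho^\lambda e^{-\mu\lambda a\rho}\cos^2\psi\ge0$, and its superlevel sets at positive levels are compact. By LaSalle's principle, solutions with $\sin\psi>0$ tend to $\psi=\pi/2$, $\rho=1/(\mu a)$. The basin is open by Theorem~\ref{thm:even}.
\end{proof}

From now on let $a<0$, so that $v=|v|e^{\jj\gamma}$ with $|\gamma|<\pi/2$. We call a solution of \eqref{eq:reduced} with $|\psi(0)|<\pi/2$ an \emph{outward spiral}. These solutions fill the invariant region $\Delta$ of \citet[Section~7]{GD17}. Since $\dot\psi=\mu|v|\sin(\gamma-\psi)-(\lambda/\rho)\sin\psi$, they satisfy $|\psi(t)|\le\max(|\psi(0)|,|\gamma|)$. Hence $\rho$ grows linearly and $\psi\to\gamma$.

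\subsection{A change of variables}

Near $\mathcal M_m$ we use the shape coordinates $\rho=|z_1|$,
\[
\xi_i\triangleq\log\big(e^{-2\pi\jj m(i-1)/n}z_i/z_1\big)\quad(2\le i\le n),\qquad e_i\triangleq h_i-\arg V_i\quad(1\le i\le n).
\]
We regard $\xi$ as a vector in $\mathbb R^{2n-2}$ and put $f=(e_i-e_1)_{i\ge2}$. The scale-invariant quantity $\delta\triangleq|\xi|+|f|$ vanishes exactly on $\mathcal M_m$.

An outward spiral is \emph{shape stable} if, for each $\epsilon>0$, all solutions starting close enough to its initial point exist for all $t\ge0$ and satisfy $\delta<\epsilon$ and $\delta\to0$. It is \emph{shape unstable} if, for some $\epsilon>0$, there are solutions starting arbitrarily close to that point which reach $\delta\ge\epsilon$.

In the new coordinates,
\begin{equation}\label{eq:slowfast}
\dot\xi=\frac1\rho X(\xi,e),\qquad \dot e_i=-\mu|V_i|\sin e_i+\frac1\rho Y_i(\xi,e).
\end{equation}
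The functions $X$, $Y_i$ and $|V_i|$ are smooth near $\xi=0$ and independent of $\rho$. On $\mathcal M_m$ we have $X=0$, $Y_i=Y_1$ and $|V_i|=|v|$. The relevant matrix is $A\triangleq\partial_\xi X(0,0)$. To describe it, we define
\[
W\triangleq\Re\frac{\jj\ell e^{\jj\alpha^*}}{v},\qquad \Gamma\triangleq\cos\gamma+c\sin\gamma,\qquad d\triangleq\cos\gamma+W\Gamma,
\]
and consider the inequalities
\begin{equation}\label{eq:spiraltest}
W>0,\qquad d>0,\qquad d^2>(W-d\cos\gamma)\cot^2\frac\pi n .
\end{equation}

\begin{lem}\label{lem:A}
If \eqref{eq:spiraltest} holds, all eigenvalues of $A$ have negative real part. If one of these inequalities is strictly reversed, $A$ has an eigenvalue in $\HH$.
\end{lem}
\begin{proof}
Put $e=0$ and $\xi_i=x_i+\jj y_i$, with $\xi_1=0$. To first order,
\[
\rho\frac d{dt}\log z_i=e^{\jj\gamma}\big[1-x_i+\jj W(\delta\beta_i-y_i)\big],
\]
with $\delta\beta_i$ given by \eqref{eq:dbeta}. The linear part maps constant sequences to constant sequences, and $A$ is the map induced on the quotient by them. On the Fourier mode $k\in\{1,\dots,n-1\}$ we have $\delta\beta-y=-\theta_k(y-cx)$. The corresponding block of $A$ is
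\[
\begin{pmatrix}-\cos\gamma-Wc\theta_k\sin\gamma&W\theta_k\sin\gamma\\ -\sin\gamma+Wc\theta_k\cos\gamma&-W\theta_k\cos\gamma\end{pmatrix},
\]
with characteristic polynomial $s^2+(\cos\gamma+W\Gamma\theta_k)s+W\theta_k$. For $n=2$ this is $s^2+ds+W$, and the lemma follows. Let $n\ge3$.

A complex quadratic $s^2+a_1s+a_0$ is Hurwitz if and only if $\Re a_1>0$ and $\Re a_1\,\Re(a_1\bar a_0)>(\Im a_0)^2$ \citep{Frank}. Since $\Re\theta_k=|\theta_k|^2=\sin^2(k\pi/n)$, these conditions become
\begin{equation}\label{eq:quad}
\tau\cos\gamma+d>0,\qquad Wd(\tau\cos\gamma+d)>W^2\tau,\qquad\text{where }\tau=\cot^2\frac{k\pi}n .
\end{equation}
When $W,d>0$, they reduce to $d^2>(W-d\cos\gamma)\tau$. This holds for all $k$ if it holds for $k=1$, which proves the first assertion.

Now suppose that $A$ has no eigenvalue in $\HH$. By continuity, \eqref{eq:quad} holds with weak inequalities for every $k$. We must deduce the weak form of \eqref{eq:spiraltest}. This is immediate if $W=0$. Otherwise the mode $k=1$ gives $Wd>0$, and the conclusion is again immediate if $W,d>0$.

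It remains to exclude $W,d<0$. In that case the mode $k=1$ gives $|d|\cos\gamma>|W|$, while $|W|\Gamma=\cos\gamma+|d|>\cos\gamma$. Hence $\Gamma>0$ and $|d|>1/\Gamma$. The first inequality in \eqref{eq:quad} then yields, for every $k$,
\[
\tau\ge|d|>\frac1\Gamma\ge\frac1{\sqrt{1+c^2}}\ge\sin\frac\pi n .
\]
But for $k=\lfloor n/2\rfloor$ we have $\tau\le\tan^2(\pi/2n)<\sin(\pi/n)$, a contradiction.
\end{proof}

\subsection{Stability of outward spirals}

\begin{thm}\label{thm:spiral}
Consider $n\ge2$ agents under (A1)--(A4), and let $a<0$. If \eqref{eq:spiraltest} holds, every outward spiral in $\mathcal M_m$ is shape stable. If one of the inequalities in \eqref{eq:spiraltest} is strictly reversed, every outward spiral in $\mathcal M_m$ is shape unstable.
\end{thm}
\begin{proof}
Let $k_0=\mu|v|$. For small $\epsilon>0$, on the set where $|\xi|\le\epsilon$ and all $|e_i|\le\epsilon$, we have $\frac12\cos\gamma\le\dot\rho\le1$. By \eqref{eq:slowfast}, on the same set,
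\[
\frac d{dt}\big(\rho|e_i|\big)\le1+|Y_i|-\tfrac12k_0\rho|e_i|\le-1\qquad\text{whenever }\rho|e_i|\ge K_0,
\]
for a constant $K_0$ independent of $\epsilon$. For $\rho_0\ge K_0/\epsilon$, define
\[
\mathcal R\triangleq\{\rho>\rho_0,\ |\xi|<\epsilon,\ \rho|e_i|<K_0\text{ for all }i\}.
\]
A solution in $\mathcal R$ is bounded away from collisions. It either stays in $\mathcal R$ for all time or leaves through $|\xi|=\epsilon$. Every outward spiral enters $\mathcal R$, because $\rho\to\infty$ and $e_i=\psi-\gamma\to0$ along it. The flow over a finite time is a local diffeomorphism, so it suffices to perturb a point of $\mathcal M_m\cap\mathcal R$.

The identities satisfied by $X$, $Y_i$ and $|V_i|$ on $\mathcal M_m$, together with $e=O(1/\rho)$, give the following estimates in $\mathcal R$:
\begin{equation}\label{eq:est}
\rho\dot\xi=A\xi+O(\epsilon|\xi|+|f|),\qquad \dot f=-k_0f+O\big((|\xi|+|f|)/\rho\big).
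\end{equation}
The implied constants do not depend on $\epsilon$ or $\rho_0$. In each case below we choose $\epsilon$ small and then $\rho_0$ large. Note that $\int^\infty dt/\rho=\infty$, since $\dot\rho\le1$.

Suppose that \eqref{eq:spiraltest} holds. By Lemma~\ref{lem:A}, there is a positive definite $\Pi$ with $A^\top\Pi+\Pi A=-I$. For $U=\xi^\top\Pi\xi+|f|^2$, the estimates \eqref{eq:est} give constants $K_1,k_1>0$ such that
\[
\dot U\le-\frac{|\xi|^2}{2\rho}+\frac{K_1|\xi||f|}{\rho}-k_0|f|^2\le-\frac{k_1}\rho U .
\]
A solution starting in $\mathcal R$ with $U$ small therefore stays in $\mathcal R$, and $U$ decreases to $0$. This is shape stability.

Suppose instead that an inequality is strictly reversed. By Lemma~\ref{lem:A}, we can choose $\sigma>0$ so that $A-\frac\sigma2I$ has an eigenvalue in $\HH$ and no two eigenvalues (equal or distinct) with sum zero. Then $A^\top\Pi+\Pi A=\sigma\Pi+I$ has a real symmetric solution. Testing this equation on an eigenvector for that eigenvalue shows that $\xi^\top\Pi\xi>0$ for some real $\xi$. For $U=\xi^\top\Pi\xi-|f|^2$, the estimates \eqref{eq:est} give
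\[
\dot U\ge\frac\sigma\rho\,\xi^\top\Pi\xi+\frac{|\xi|^2}{2\rho}-\frac{K_1|\xi||f|}\rho+k_0|f|^2\ge\frac\sigma\rho U .
\]
As $U$ is bounded on $\mathcal R$, every solution starting there with $U>0$ must reach $|\xi|=\epsilon$. Such initial points accumulate at every point of $\mathcal M_m\cap\mathcal R$, so the spirals are shape unstable.
\end{proof}

\begin{rem}
The spiral simulated by \citet{GD17} has $n=3$, $m=2$, $\lambda=1/2$, $\alpha_0=11\pi/12$ and $\alpha=7\pi/12$. Here $\gamma=\pi/3$, $\Gamma=0$ and $W=d=1/2$. The last inequality in \eqref{eq:spiraltest} reads $1/4>1/12$, so this spiral is shape stable for every gain $\mu$.
\end{rem}

\section{Conclusion}

For identical agents in beacon-referenced cyclic pursuit, we have given an exact closed-form test for exponential stability of the evenly spaced circling equilibria. We have also shown that no other equilibrium is stable when the collective is large and the beacon weight is bounded away from one. When $a<0$, so that circling is replaced by spiraling, three inequalities decide local attractivity of the pure shape, apart from cases of equality.

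Several questions remain open. The threshold $n_0$ comes from a compactness argument, and we do not know whether an unevenly spaced equilibrium of identical agents can be stable below it. Lyapunov stability in the marginal cases, including $a=0$, and the global dynamics away from the manifolds $\mathcal M_m$ are also left for future work.

\end{document}
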